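# Fixed-Rank Approximation under Restricted Isometry without a Singular Value Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares fitting of a matrix of rank at most $r$ to linear measurements that obey a restricted isometry property (RIP). Known guarantees of global optimality need data that are close to low rank or have a gap in the singular values. Here the data are arbitrary and the rank constraint is kept exactly.

For fixed $r$ we give a polynomial time approximation scheme for operators that have bounded norm and a fixed positive lower isometry constant on rank $2r$, however small. If only a RIP of fixed order $q\ge 2r$ with a fixed constant $\delta\le 1/3$ is assumed, the same algorithm comes within a factor $1+O(\delta^2r/q)$ of the optimal squared residual. Under the exponential time hypothesis no polynomial time algorithm improves on this order. If the rank is part of the input and the RIP holds for all ranks, then under the same hypothesis the best factor is exactly $(1+\delta)/(1-\delta)$. Our guarantees include an additive error $\eta$, at a cost polynomial in $\log(1/\eta)$.

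## 1 Introduction

Many estimation problems in computer vision, among them rigid and non-rigid structure from motion [25, 6], ask for a matrix whose rank is known in advance. With linear measurements $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ and a least squares criterion they take the form

$$
f^*=\min_{\operatorname{rank}X\le r}f(X),\qquad f(X)=\|\mathcal AX-\mathbf b\|^2. \tag{1}
$$

If $\mathcal A$ is the identity, a truncated SVD solves (1) for every $\mathbf b$ [10]. The restricted isometry property [22],

$$
(1-\delta_q)\|X\|_F^2\le\|\mathcal AX\|^2\le(1+\delta_q)\|X\|_F^2\qquad\text{if }\operatorname{rank}X\le q, \tag{2}
$$

says that $\mathcal A$ resembles the identity on low rank matrices. It is natural to ask how well (1) can then be solved for every $\mathbf b$.

Olsson, Carlsson and Bylow [20] approach this through the non-convex relaxation

$$
\min_X\ \mathcal R_r(X)+f(X), \tag{3}
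$$

where $\mathcal R_r(X)+\|X\|_F^2$ is the convex envelope of $\|X\|_F^2$ restricted to rank at most $r$. They prove that a stationary point $X_s$ of rank $r$ is the only one of rank at most $r$ if the singular values $z_i$ of $Z=X_s+\mathcal A^*(\mathbf b-\mathcal AX_s)$ satisfy $z_{r+1}<(1-2\delta_{2r})z_r$. Related guarantees for small noise are given in [8, 26]. These are conditions on the data, and in the experiments of [20] the gap disappears as the noise grows.

Without a gap, local minimizers can be wrong to first order in the RIP constant. For $2\times2$ matrices we have $\mathcal R_1(X)=2|\det X|$. Let $1<t<1/(1-\delta)$ and

$$
f(X)=(1-\delta)\big((x_{11}-t)^2+(x_{22}-1)^2\big)+x_{12}^2+x_{21}^2 .
$$

Then $\mathcal R_1(X)+f(X)\ge(1-\delta)t^2+2|x_{11}|\,(|x_{22}|-(1-\delta)t)$, so $\operatorname{diag}(0,1)$ is a local minimizer of (3). Its value exceeds that of $\operatorname{diag}(t,0)$ by the factor $t^2$, which can be larger than $1+2\delta$.

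Results that allow arbitrary data give up something else. Analyses of the nuclear norm [7] and of factorized formulations [18] bound the distance to a ground truth by a multiple of the noise. Hard thresholding and greedy methods reach a constant multiple of $f^*$ when the RIP constant is small [15, 17]. The value $f^*$ itself can be approached if the output may have larger rank [23, 16, 3, 5]. For entrywise weights, a factor $1+\epsilon$ at the correct rank is known when the weight matrix has low rank [21], while general weights give an NP-hard problem [12].

In this paper we keep the rank, assume nothing about $\mathbf b$, and ask how close to $f^*$ a polynomial time algorithm can get.

### 1.1 Main Results and Contributions

We call a ratio $\Lambda$ *achievable* on a class of instances if a deterministic algorithm, given a rational instance and $\eta\in(0,1)$, returns a matrix $X$ of rank at most $r$ with

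$$
f(X)\le\Lambda f^*+\eta\|\mathbf b\|^2
$$

in time polynomial in the input length and $\log(1/\eta)$. The additive term allows for the case $f^*=0$.

We use two assumptions on the operator. The first is a RIP of order $2r$ without any smallness requirement:

$$
\alpha\|H\|_F^2\le\|\mathcal AH\|^2\le\beta\|H\|_F^2\qquad\text{if }\operatorname{rank}H\le2r, \tag{4}
$$

where $\alpha>0$. We put $\kappa=\beta/\alpha$. The second says that a residual can correlate strongly with only a few orthogonal rank one matrices:

$$
\sigma_{k+1}(\mathcal A^*\mathbf e)^2\le\nu\|\mathbf e\|^2\qquad\text{for all }\mathbf e\in\mathbb R^p. \tag{5}
$$

Our main result, Theorem 2.4, shows that for fixed $r,k,\alpha,\beta,\nu$ with $r\nu<\alpha$, every ratio above

$$
\Lambda=\frac{1-r\nu/\beta}{1-r\nu/\alpha}=1+r\nu\Big(\frac1\alpha-\frac1\beta\Big)+O(\nu^2) \tag{6}
$$

is achievable. Under the exponential time hypothesis (ETH), the first order term is the best one that holds for all fixed $k$, including its constant (Corollary 3.4).

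Two cases are of particular interest. First, suppose that $\|\mathcal A\|^2\le\beta$. Then $\nu$ can be made arbitrarily small, and for fixed $r$ and $\kappa$ we obtain a polynomial time approximation scheme (Corollary 2.5). This covers the setting $\|\mathcal A\|\le1$ of [20, 8] for every fixed $\delta_{2r}<1$, and all weighted problems whose weights have bounded ratio. To our knowledge, no such scheme was known without an increase of the rank.

Second, suppose only that (2) holds with fixed $r$, fixed $q\ge2r$ and a fixed constant $0<\delta_q=\delta<q/(q+2r)$. Then the infimum $\Lambda^*$ of the achievable ratios satisfies

$$
\frac{r\delta^2}{(1-\delta)(q+r\delta)}\ \le\ \Lambda^*-1\ \le\ \frac{4r\delta^2}{(1+\delta)\big((1-\delta)q-2r\delta\big)}, \tag{7}
$$

where the lower bound assumes ETH (Corollaries 2.6 and 3.4). The two sides are within a factor $8$ when $\delta\le1/3$. For $q=2r$ the range is $\delta_{2r}<1/2$, as in [20]. The loss is of second order in $\delta$, so by the example above it cannot be obtained from a guarantee for all local minimizers of (3).

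The rank must be fixed for these results. If it is part of the input and (4) holds for all matrices, then under ETH the best ratio is exactly $\kappa$ (Theorem 3.5). We also give a counterpart of the uniqueness theorem of [20] that needs no gap. If $\delta_{2r}<1/2$ and $\|\mathcal A\|$ is bounded, the low rank stationary points of (3) lie in a number of small balls that is independent of the dimensions (Corollary 2.7).

Several ingredients of the algorithm have precedents. Enlarging a subspace by singular vectors of the gradient is used in [17, 23], enumeration in a small spectral subspace in [2], and repeated guessing of an improved subspace in [24]. Our stopping argument is an energy increment in the style of [11]. The new steps are the use of (5) to control everything the search fails to find, and the comparison that leads to (6). The lower bounds start from a theorem of Harrow and Montanaro [14], which was used in a similar way for operator norms in [4].

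### 1.2 Notation

Throughout, $1\le r<\min(m,n)$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\dots$, padded with zeros, and $\|X\|_*$ is their sum. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $[X]_j$ denotes an SVD truncation to rank at most $j$. The column and row spaces are $\operatorname{col}X$ and $\operatorname{row}X$. The orthogonal projection onto a subspace $U$ is $P_U$, and $P_U^\perp=I-P_U$. By $U\otimes V$ we mean the matrices with columns in $U$ and rows in $V$. Fixed constants are rational and known to the algorithm. ETH is the hypothesis that 3-SAT with $N$ clauses cannot be decided in time $2^{o(N)}$.

## 2 Approximation Guarantees

Assume (4) and let $G(X)=\mathcal A^*(\mathbf b-\mathcal AX)=-\tfrac12\nabla f(X)$. For every $X$, and every $H$ of rank at most $2r$,

$$
\alpha\|H\|_F^2\le f(X+H)-f(X)+2\langle G(X),H\rangle\le\beta\|H\|_F^2. \tag{8}
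$$

Since $f(X+tH)\ge0$ for all real $t$, the upper bound gives

$$
|\langle G(X),H\rangle|\le\sqrt{\beta f(X)}\,\|H\|_F. \tag{9}
$$

Inserting this in (8) yields

$$
\sqrt{f(X+H)}\le\sqrt{f(X)}+\sqrt\beta\,\|H\|_F. \tag{10}
$$

If $X$ and $Y$ have rank at most $r$, we can apply the lower bound at their midpoint with $H=\pm(X-Y)/2$. Adding the two inequalities gives

$$
\alpha\|X-Y\|_F^2\le2f(X)+2f(Y). \tag{11}
$$

In particular the minimum in (1) is attained.

### 2.1 Singular Values of the Gradient

We first show that isometry bounds imply (5). The averaging in part (b) is similar to that in [7].

**Lemma 2.1.**

(a) *If $\|\mathcal AH\|^2\le\gamma\|H\|_F^2$ whenever $\operatorname{rank}H\le k$, then (5) holds with $\nu=\gamma/k$.*

(b) *If (2) holds with $q\ge2$, then for every $k\ge q$ condition (5) holds with*
$$\nu=\frac{2\delta_q}{q}+\frac{1+\delta_q}{k}.$$

*Proof.* Let $\|\mathbf e\|=1$ and $G=\mathcal A^*\mathbf e$. For (a) we have
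$$\|[G]_k\|_F^2=\langle\mathbf e,\mathcal A[G]_k\rangle\le\sqrt\gamma\,\|[G]_k\|_F,$$
and therefore $k\,\sigma_{k+1}(G)^2\le\|[G]_k\|_F^2\le\gamma$.

For (b) we may assume that $\sigma_{k+1}(G)>0$. Let $\mathbf u_i,\mathbf v_i$, $i\le k$, be the leading singular vectors of $G$, and put $\mathbf w_i=\mathcal A(\mathbf u_i\mathbf v_i^T)$. Let $a$ be the mean of $\|\mathbf w_i\|^2$, and let $c$ be the mean of $\langle\mathbf w_i,\mathbf w_j\rangle$ over $i\ne j$. We average (2) over differences of two, and over sums of $q$, distinct matrices $\mathbf u_i\mathbf v_i^T$. This gives

$$
1-\delta_q\le a-c\le1+\delta_q,\qquad a+(q-1)c\le1+\delta_q .
$$

Hence $qc\le2\delta_q$. The mean $\bar{\mathbf w}$ of the $\mathbf w_i$ satisfies $\langle\mathbf e,\bar{\mathbf w}\rangle\ge\sigma_{k+1}(G)$, so

$$
\sigma_{k+1}(G)^2\le\|\bar{\mathbf w}\|^2=c+\frac{a-c}{k}\le\nu.\qquad\square
$$

### 2.2 A Search over Small Subspaces

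The search takes a matrix $Y$ of rank at most $r$, a radius $\rho>0$ with $f(Y)\le\beta\rho^2$, the integer $k$, and a precision $0<\theta\le1/2$.

A *grid* in a linear space of matrices is a finite subset that comes within $\theta\rho$ of every element of Frobenius norm at most $\rho$. In dimension $d$, a coordinate grid with at most $(1+2\sqrt d/\theta)^d$ points will do.

Let $U_0=\operatorname{col}Y$ and $V_0=\operatorname{row}Y$. We build a tree whose nodes are pairs of subspaces $U\supseteq U_0$ and $V\supseteq V_0$, each of dimension at most $2r$. The root is $(U_0,V_0)$. To process a node $(U,V)$ we do the following for every $C$ in a grid of $U\otimes V$.

1. Form the *guess* $K=[Y+C]_r\in U\otimes V$. Let $G=G(K)$ and record the *candidate* $\hat K=[K+G/\beta]_r$.
2. Form the larger subspaces
$$U^+=U+GV,\qquad V^+=V+G^TU+\operatorname{row}[G]_k .$$
3. Take a grid of the $m\times r$ matrices with columns in $U^+$, and a grid of the $n\times r$ matrices with columns in $V^+$. For every pair $L,L'$ from these grids, create the child $(U_0+\operatorname{col}L,\ V_0+\operatorname{col}L')$.

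We process the first $T=\lceil\theta^{-2}\rceil$ levels and return the candidate with the smallest value of $f$. The three grids lie in spaces of dimension at most $4r^2$, $4r^2$ and $r(4r+k)$. The total number of nodes and guesses is therefore at most

$$
N=\exp\Big(O\big(\theta^{-2}\,r(r+k)\log((r+k)/\theta)\big)\Big), \tag{12}
$$

independently of $m$, $n$ and $p$.

### 2.3 Estimates at a Stalled Node

Fix a matrix $X$ of rank at most $r$ with $\|X-Y\|_F\le\rho$. The search need not find $X$. We show instead that it reaches a node where the guess is accurate and step 2 reveals almost nothing new about $X$.

**Lemma 2.2.** *There are a processed node $(U,V)$ and a guess $K$ at that node such that*

$$
\|K-P_UXP_V\|_F\le2\theta\rho, \tag{13}
$$

$$
\|(P_{U^+}-P_U)X\|_F^2+\|X(P_{V^+}-P_V)\|_F^2\le4\theta^2\rho^2. \tag{14}
$$

*Proof.* At any node the matrix $P_UXP_V-Y=P_U(X-Y)P_V$ has norm at most $\rho$. Some $Y+C$ is thus within $\theta\rho$ of $P_UXP_V$. Since $P_UXP_V$ has rank at most $r$, truncation moves $Y+C$ by at most $\theta\rho$. This gives a guess that satisfies (13), and we let $U^+,V^+$ be its subspaces.

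Define
$$\Phi(U,V)=\|P_U^\perp X\|_F^2+\|XP_V^\perp\|_F^2 .$$
The left side of (14) equals $\Phi(U,V)-\Phi(U^+,V^+)$.

Write $X=XWW^T$, where $W$ has $r$ orthonormal columns. The matrix
$$L_*=(P_{U^+}-P_{U_0})XW=(P_{U^+}-P_{U_0})(X-Y)W$$
has norm at most $\rho$, so it is within $\theta\rho$ of a grid point $L$. The columns of $P_{U_0}X+LW^T$ lie in $U'=U_0+\operatorname{col}L$, and

$$
X-(P_{U_0}X+LW^T)=P_{U^+}^\perp X+(L_*-L)W^T
$$

is an orthogonal sum. Hence $\|P_{U'}^\perp X\|_F^2\le\|P_{U^+}^\perp X\|_F^2+\theta^2\rho^2$. Arguing in the same way for the rows, we find a child with

$$
\Phi(U',V')\le\Phi(U^+,V^+)+2\theta^2\rho^2 .
$$

If (14) fails, moving to this child decreases $\Phi$ by more than $2\theta^2\rho^2$. Since $\Phi\ge0$ and $\Phi(U_0,V_0)\le2\rho^2$, this cannot happen $T$ times in a row. $\square$

At the node given by the lemma we define

$$
D_0=P_UXP_V-K,\quad D_1=P_UXP_V^\perp,\quad D_2=P_U^\perp XP_V,\quad D_3=P_U^\perp XP_V^\perp .
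$$

These four matrices are mutually orthogonal. The curve $X_t=(P_U+tP_U^\perp)X(P_V+tP_V^\perp)$ consists of matrices of rank at most $r$. It satisfies $X_1=X$ and

$$
X_t-K=D_0+t(D_1+D_2)+t^2D_3. \tag{15}
$$

The next lemma shows that along this curve the gradient essentially sees only $D_3$, and only through its small singular values.

**Lemma 2.3.** *Assume (4) and (5), and let $\xi=24\theta\beta\rho^2$. Then $f(K)\le9\beta\rho^2$, and there is a number $\ell$ with $|\ell|\le\sqrt{r\nu f(K)}\,\|D_3\|_F$ such that*

$$
|\langle G(K),X_t-K\rangle-t^2\ell|\le\xi\qquad\text{for }0\le t\le1. \tag{16}
$$

*Proof.* By (13) we have $\|K-Y\|_F\le2\rho$, so (10) gives $\sqrt{f(K)}\le3\sqrt\beta\rho$.

Let $G=G(K)$, let $\Pi$ be the projection onto $\operatorname{row}[G]_k$, and put $\ell=\langle G-G\Pi,D_3\rangle$. By (5), the spectral norm of $G-G\Pi$ is at most $\sqrt{\nu f(K)}$. Since $D_3$ has rank at most $r$, we have $\|D_3\|_*\le\sqrt r\|D_3\|_F$. This proves the bound on $\ell$.

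The rows of $P_UG$ and of $G\Pi$ lie in $V^+$, and the columns of $GP_V$ lie in $U^+$. Therefore

$$
\begin{aligned}
\langle G,D_1\rangle&=\langle G,\ P_UX(P_{V^+}-P_V)\rangle,\\
\langle G,D_2\rangle&=\langle G,\ (P_{U^+}-P_U)XP_V\rangle,\\
\langle G,D_3\rangle-\ell&=\langle G,\ P_U^\perp X(P_{V^+}-P_V)\Pi\rangle .
\end{aligned}
$$

By (13) and (14), the matrix $D_0$ and the three matrices on the right have norm at most $2\theta\rho$. They all have rank at most $2r$. By (9), each of their four scalar products with $G$ is at most $6\theta\beta\rho^2$ in absolute value. Now (16) follows from (15). $\square$

### 2.4 Near Optimality for Arbitrary Data

We can now prove the main result. The idea is to compare the candidate with the point $X_t$ for $t^2=1/\kappa$. With this choice the blocks $D_1$ and $D_2$ cost the same in the upper and the lower estimate, and they cancel.

**Theorem 2.4.** *Assume (4) and (5) with $r\nu<\alpha$, and let $\Lambda$ be given by (6). Let $0<\epsilon\le1$ and $\theta=\epsilon/(800\Lambda\kappa)$. For every $\mathbf b$ and every $\eta\in(0,1)$, at most $\lceil\log_2(1/\eta)\rceil$ searches produce a matrix $\hat X$ of rank at most $r$ with*

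$$
f(\hat X)\le(1+\epsilon)\Lambda f^*+\eta\|\mathbf b\|^2 .
$$

*Each search uses $O(N)$ matrix operations, SVDs and applications of $\mathcal A$ and $\mathcal A^*$, with $N$ as in (12).*

*Proof.* Let $X$ be a minimizer of (1), and let $Y$ have rank at most $r$. If $f(Y)=0$ we are done. Otherwise we run the search with $\rho^2=4f(Y)/\alpha$. Then $f(Y)\le\beta\rho^2$, and (11) gives $\|X-Y\|_F\le\rho$. Take $K$ and $\ell$ from Lemmas 2.2 and 2.3, and set

$$
c^2=\|D_1\|_F^2+\|D_2\|_F^2,\qquad y=\|D_3\|_F,\qquad\Gamma=2\ell-\alpha y^2,\qquad\lambda=r\nu/\alpha .
$$

The bound on $\ell$ gives

$$
\Gamma\le2\sqrt{r\nu f(K)}\,y-\alpha y^2\le\lambda f(K). \tag{17}
$$

The lower bound in (8), together with (15) and (16) at $t=1$, gives

$$
f^*\ge f(K)-\Gamma+\alpha c^2-2\xi. \tag{18}
$$

In particular $(1-\lambda)f(K)\le f^*+2\xi$.

The candidate $\hat K$ minimizes $-2\langle G(K),X'-K\rangle+\beta\|X'-K\|_F^2$ over all $X'$ of rank at most $r$. We use the upper bound in (8) and compare with $X'=X_t$, where $t^2=1/\kappa$:

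$$
\begin{aligned}
f(\hat K)&\le f(K)-2t^2\ell+2\xi+\beta\big(\|D_0\|_F^2+t^2c^2+t^4y^2\big)\\
&=f(K)-\Gamma/\kappa+\alpha c^2+2\xi+\beta\|D_0\|_F^2 .
\end{aligned} \tag{19}
$$

Subtracting (18) and using (17) and (13), we obtain

$$
f(\hat K)-f^*\le\Big(1-\frac1\kappa\Big)\frac{\lambda}{1-\lambda}(f^*+2\xi)+4\xi+4\theta^2\beta\rho^2 .
$$

The coefficient of $f^*+2\xi$ equals $\Lambda-1$. Since $\Lambda\ge1$ and $\beta\rho^2=4\kappa f(Y)$, it follows that

$$
f(\hat K)\le\Lambda f^*+100\Lambda\theta\beta\rho^2=\Lambda f^*+\frac\epsilon2f(Y). \tag{20}
$$

The returned candidate is at least as good as $\hat K$. We start from $Y=0$ and use the output of each search as the input of the next. After $j$ searches the value is at most

$$
\frac{\Lambda f^*}{1-\epsilon/2}+2^{-j}\|\mathbf b\|^2\le(1+\epsilon)\Lambda f^*+2^{-j}\|\mathbf b\|^2.\qquad\square
$$

Section 4.1 shows that for fixed parameters this takes polynomial time in finite precision.

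**Corollary 2.5.** *Let $0<\epsilon\le1$ and $k=\lceil4r\kappa/\epsilon\rceil$. Assume (4), and assume that its upper bound holds up to rank $k$, as it does if $\|\mathcal A\|^2\le\beta$. Then the algorithm finds a matrix $\hat X$ of rank at most $r$ with $f(\hat X)\le(1+\epsilon)f^*+\eta\|\mathbf b\|^2$, and*

$$
N=\exp\Big(O\big(r^2(\kappa/\epsilon)^3\log(2r\kappa/\epsilon)\big)\Big).
$$

*Proof.* Lemma 2.1(a) gives (5) with $r\nu/\alpha\le\epsilon/4$, so $\Lambda\le1+\epsilon/3$. Apply Theorem 2.4 with $\epsilon/3$ in place of $\epsilon$. $\square$

**Remark.** This corollary uses only that $f\ge0$ and that (8) holds, with its upper bound valid up to rank $k$. Indeed, (9) with $H=[G(K)]_k$ gives $\sigma_{k+1}(G(K))^2\le\beta f(K)/k$, which is all that Lemma 2.3 needs from (5). The corollary therefore holds for every non-negative, strongly convex loss with Lipschitz gradient. In that case $f(0)$ replaces $\|\mathbf b\|^2$, and we count evaluations of $f$ and $\nabla f$.

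**Corollary 2.6.** *Fix $r$, $q\ge2r$ and $0<\delta<q/(q+2r)$. On instances that satisfy (2) with $\delta_q=\delta$, every ratio larger than*

$$
1+\frac{4r\delta^2}{(1+\delta)\big((1-\delta)q-2r\delta\big)}
$$

*is achievable.*

*Proof.* Take $\alpha=1-\delta$, $\beta=1+\delta$ and $\nu$ from Lemma 2.1(b). As $k\to\infty$ we have $r\nu\to2r\delta/q<\alpha$, and (6) tends to the stated number. Choose a sufficiently large fixed $k$ and a sufficiently small $\epsilon$. $\square$

### 2.5 Low Rank Stationary Points

The same estimates describe the stationary points of the relaxation (3) when there is no gap.

**Corollary 2.7.** *Assume that $\delta_{2r}=\delta<1/2$ and $\|\mathcal A\|^2\le\gamma$, and let $\epsilon>0$. For every $\mathbf b$, the stationary points of (3) of rank at most $r$ are covered by closed Frobenius balls of radius $\epsilon\sqrt{f^*}$ whose number is bounded in terms of $r,\delta,\gamma,\epsilon$ only.*

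*Proof.* Let $X$ be such a point. By [20, Lemma 1.1], it minimizes $\mathcal R_r(\cdot)+\|\cdot-Z\|_F^2$, where $Z=X+G(X)$. Since $\mathcal R_r$ vanishes on matrices of rank at most $r$, every such matrix $K$ satisfies $2\langle G(X),K-X\rangle\le\|K-X\|_F^2$. Therefore

$$
\langle G(K),X-K\rangle=\langle G(X),X-K\rangle+\|\mathcal A(X-K)\|^2\ge(\tfrac12-\delta)\|X-K\|_F^2. \tag{21}
$$

Let $Y$ minimize (1) and let $\beta=1+\delta$. Using (21) with $K=Y$, and then (9), gives
$$\|X-Y\|_F\le\rho:=\frac{\sqrt{\beta f^*}}{1/2-\delta}.$$
If $f^*=0$ this finishes the proof. Otherwise $f(Y)\le\beta\rho^2$, and we consider the search from $Y$ with radius $\rho$. This search does not depend on $X$.

Lemma 2.3 applies with $\nu=\gamma/k$, and $\|D_3\|_F=\|P_U^\perp(X-Y)P_V^\perp\|_F\le\rho$. By (16) and (21), one of the at most $N$ guesses satisfies

$$
(\tfrac12-\delta)\|X-K\|_F^2\le\Big(3\sqrt{r\gamma\beta/k}+24\theta\beta\Big)\rho^2 .
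$$

It remains to choose $k$ large and $\theta$ small. $\square$

## 3 Lower Bounds

### 3.1 A Hard Quadratic Form

For a Hermitian matrix $0\preceq M\preceq I$ acting on $\mathbb C^d\otimes\mathbb C^d$, let

$$
h(M)=\max_{\|\mathbf u\|=\|\mathbf v\|=1}\langle\mathbf u\otimes\mathbf v,M(\mathbf u\otimes\mathbf v)\rangle .
$$

We use the following result of Harrow and Montanaro [14], which builds on [1].

**Theorem 3.1** ([14]). *Assume ETH and fix $0<s<1/2$. No algorithm that runs in polynomial time distinguishes $h(M)\ge1-s$ from $h(M)\le s$.*

Their result has $h(M)=1$ in the first case. The weaker form lets us assume that the entries of $M$ have rational real and imaginary parts. We need a real version in which the maximum is attained at a projection.

**Lemma 3.2.** *Given $M$ and a fixed $r$, let $n=rd^4$. In polynomial time one can compute a rational quadratic form $\mu$ on $\mathbb R^{n\times n}$ such that*

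$$
0\le\mu(X)\le\|X\|_F^2\quad\text{and}\quad\mu(X)\le h(M)\|X\|_*^2\qquad\text{for all }X,
$$

*and such that $\mu(\Pi)=r\,h(M)$ for some orthogonal projection $\Pi$ of rank $r$.*

*Proof.* The vectors
$$\tfrac{1+i}2\,\mathbf e_j\otimes\mathbf e_l+\tfrac{1-i}2\,\mathbf e_l\otimes\mathbf e_j,\qquad 1\le j,l\le d,$$
form an orthonormal basis of $\mathbb C^d\otimes\mathbb C^d$ in which every $\mathbf u\otimes\bar{\mathbf u}$ has real coordinates. Using this basis twice, we identify $\mathcal H=(\mathbb C^d)^{\otimes4}\otimes\mathbb C^r$ with $\mathbb C^n$. A real $n\times n$ matrix is then a vector in $\mathcal H\otimes\mathcal H$.

Let $M'$ act as $M$ on the first factor of the first copy of $\mathcal H$ and the third factor of the second copy, and as the identity on all other factors. Put $\mu(X)=\langle X,M'X\rangle$. Clearly $0\le\mu(X)\le\|X\|_F^2$.

For unit vectors $\mathbf x,\mathbf y$ we have $\mu(\mathbf x\mathbf y^T)=\operatorname{tr}(M(S\otimes S'))$, where $S$ and $S'$ are the partial traces of $\mathbf x\mathbf x^T$ and $\mathbf y\mathbf y^T$ over the unused factors. Both are positive semidefinite with trace one. Diagonalizing them shows that $\mu(\mathbf x\mathbf y^T)\le h(M)$. Since $\sqrt\mu$ is a seminorm, the SVD of $X$ gives $\mu(X)\le h(M)\|X\|_*^2$.

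Finally, let $\mathbf u,\mathbf v$ attain $h(M)$. The vectors $\mathbf x_a=\mathbf u\otimes\bar{\mathbf u}\otimes\mathbf v\otimes\bar{\mathbf v}\otimes\mathbf e_a$, $a\le r$, are real and orthonormal. Let $\Pi=\sum_a\mathbf x_a\mathbf x_a^T$. After reordering the factors, $\Pi$ is the tensor product of $\mathbf u\otimes\mathbf v$, on which $M$ acts, and a vector of squared norm $r$. Hence $\mu(\Pi)=r\,h(M)$. $\square$

Below we specify instances by giving $f$. A rational pair $\mathcal A,\mathbf b$ can be recovered in polynomial time. Indeed, an $LDL^T$ factorization writes a positive semidefinite rational form as a weighted sum of squares. Each weight $a/c=ac/c^2$ is a short sum of rational squares, by the binary expansion of $ac$.

### 3.2 Fixed Rank

The reduction adds a single weak measurement of the trace. It barely affects the RIP, but it makes all projections of rank $r$ equally attractive. Choosing among them then amounts to maximizing $\mu$.

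**Theorem 3.3.** *Assume ETH, and fix $r\ge1$, $0<\alpha<\tau$ and $w>0$. On instances that satisfy*

$$
\alpha\|X\|_F^2\le\|\mathcal AX\|^2\le\tau\|X\|_F^2+w\|X\|_*^2\qquad\text{for all }X, \tag{22}
$$

*no ratio smaller than $(1+rw/\alpha)/(1+rw/\tau)$ is achievable.*

*Proof.* Take $\mu$ from Lemma 3.2 and let

$$
f(X)=\tau\|X\|_F^2-(\tau-\alpha)\mu(X)+w(\operatorname{tr}X-1)^2 .
$$

Its quadratic part satisfies (22), and $\|\mathbf b\|^2=f(0)=w$. For $a>0$ put

$$
\psi(a)=\min_t\Big(\frac{at^2}{r}+w(t-1)^2\Big)=\frac{w}{1+rw/a}.
$$

If $h(M)\ge1-s$, the matrices $X=t\Pi/r$ show that
$$f^*\le\psi\big(\alpha+(\tau-\alpha)s\big).$$

Suppose instead that $h(M)\le s<1/r$. Every $X$ of rank at most $r$ has $\mu(X)\le rs\|X\|_F^2$ and $(\operatorname{tr}X)^2\le r\|X\|_F^2$. Hence
$$f^*\ge\psi\big(\tau-(\tau-\alpha)rs\big).$$

As $s\to0$, the quotient of these two bounds tends to $\psi(\tau)/\psi(\alpha)$, which is the stated number. An algorithm with a smaller ratio would separate the two cases for small fixed $s$ and $\eta$. This contradicts Theorem 3.1. $\square$

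**Corollary 3.4.** *Assume ETH and fix $r$.*

(a) *Fix $q\ge2r$ and $0<\delta<1$. On instances that satisfy (2) with $\delta_q=\delta$, no ratio smaller than*
$$1+\frac{r\delta^2}{(1-\delta)(q+r\delta)}$$
*is achievable.*

(b) *Fix $\alpha>0$, $\beta$ and $\nu$ with $0<2r\nu<\beta-\alpha$. For every ratio smaller than*
$$\frac{1+r\nu/\alpha}{1+r\nu/(\beta-2r\nu)}=1+r\nu\Big(\frac1\alpha-\frac1\beta\Big)+O(\nu^2)$$
*there is a fixed $k$ for which that ratio is not achievable under (4) and (5).*

*Proof.* On matrices of rank at most $j$, the right side of (22) is at most $(\tau+jw)\|X\|_F^2$. For (a), take $\alpha=1-\delta$, $\tau=1$ and $w=\delta/q$.

For (b), take $\tau=\beta-2r\nu$ and $w=\nu-\tau/k$, with $k$ large. Then (4) holds, and Lemma 2.1(a) with $\gamma=\tau+kw=k\nu$ gives (5). The ratio in Theorem 3.3 tends to the stated number as $k\to\infty$. $\square$

### 3.3 Dependence on Rank and Accuracy

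The running time in Corollary 2.5 is exponential in powers of $r$ and $1/\epsilon$. Under standard hypotheses, neither dependence can be made polynomial. For unrestricted rank, simply truncating the least squares solution turns out to be optimal.

**Theorem 3.5.** *Fix $0<\alpha<\beta$. Consider instances where $r$ is part of the input and the inequalities in (4) hold for all matrices. The ratio $\kappa$ is achievable, and under ETH no smaller ratio is.*

*Proof.* Let $X_0$ be the unconstrained minimizer, so that $f(X)=f(X_0)+\|\mathcal A(X-X_0)\|^2$. If $X$ solves (1), then

$$
f([X_0]_r)\le f(X_0)+\beta\|X-X_0\|_F^2\le\kappa f^* .
$$

For the lower bound, apply Lemma 3.2 with rank one, and write $\mu(X)=\langle X,\mathcal MX\rangle$ with $0\preceq\mathcal M\preceq I$. Let $Q=\beta I-(\beta-\alpha)\mathcal M$, and consider

$$
f(X)=\langle I-X,\ Q(I-X)\rangle,\qquad r=n-1 .
$$

If $h(M)\ge1-s$, then $f^*\le f(I-\Pi)\le\alpha+\beta s$.

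Suppose that $h(M)\le s$. Convexity of $t\mapsto1/(\beta-(\beta-\alpha)t)$ on $[0,1]$ gives $Q^{-1}\preceq I/\beta+\mathcal M/\alpha$. Every feasible $X$ has a unit null vector $\mathbf x$. By the Cauchy–Schwarz inequality,

$$
1=\langle I-X,\mathbf x\mathbf x^T\rangle^2\le f(X)\,\langle\mathbf x\mathbf x^T,Q^{-1}\mathbf x\mathbf x^T\rangle\le f(X)\Big(\frac1\beta+\frac s\alpha\Big).
$$

The quotient of the two bounds on $f^*$ tends to $\kappa$ as $s\to0$. Since $\|\mathbf b\|^2\le\beta n$, the additive term is negligible when $\eta$ is a small multiple of $1/n$. The claim follows from Theorem 3.1. $\square$

The last result shows that the hardness of weighted approximation [12] persists for nearly constant weights.

**Proposition 3.6.** *Fix $0<\delta<1$ and $r=1$. For entrywise weights in $\{1-\delta,1\}$, the ratio $1+\epsilon$ cannot be achieved in time that is also polynomial in $1/\epsilon$, unless P = NP.*

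*Proof.* Let $(a_{ij})$ be the adjacency matrix of a graph with $n$ vertices and clique number $\omega$. We approximate the identity matrix using the weights $w_{ij}=1-\delta a_{ij}$, so that
$$f(X)=n-2\operatorname{tr}X+\sum_{i,j}w_{ij}x_{ij}^2 .$$
For $X=\mathbf u\mathbf v^T$ put $p_i=|u_iv_i|$. The weights are symmetric and $u_i^2v_j^2+u_j^2v_i^2\ge2p_ip_j$. Therefore

$$
f(X)\ge n-2\sum_ip_i+\sum_{i,j}w_{ij}p_ip_j,
$$

with equality if $\mathbf u=\mathbf v$. By the Motzkin–Straus theorem [19], the maximum of $\sum_{i,j} a_{ij}p_ip_j$ over the unit simplex is $1-1/\omega$. Optimizing also the scale of $\mathbf p$ gives

$$
f^*=n-\frac1{1-\delta+\delta/\omega}.
$$

Different values of $\omega$ give values of $f^*\le n$ that are at least $\delta/n^2$ apart. Taking $\epsilon=\eta=\delta/(4n^3)$ thus determines $\omega$. $\square$

## 4 Implementation and Examples

### 4.1 Finite Precision

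The proofs use a truncation $[B]_j$ only through two properties. It equals $B\Pi$ for an orthogonal projection $\Pi$ of rank at most $j$ with range in $\operatorname{row}B$, and it is a best approximation in both the Frobenius and the spectral norm. For rational $B$, a rational projection of this kind that is optimal up to an additive $\zeta$ in both norms can be computed in time polynomial in the size of $B$ and $\log(1/\zeta)$. No singular value gap is needed for this.

All other steps are exact rational linear algebra, provided that we round $\rho$ upwards and build the grids from orthogonal rational bases with lengths in $[1/2,1]$. The tree has constant depth, so bit lengths stay polynomial within a search. Between searches we round the two factors of a balanced rank $r$ factorization of $Y$ to a fixed polynomial number of bits.

These changes add an error to (20). With polynomially many bits it is at most $\eta\|\mathbf b\|^2/4$, and it is absorbed by running one more search.

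### 4.2 Weighted and Gaussian Measurements

For weighted approximation with $\alpha\le w_{ij}\le\beta$, Corollary 2.5 applies with no further assumption on the weights.

If $\|\mathcal A\|\le1$ but no lower bound holds, as with missing data, we can apply the corollary to $f(X)+\gamma\|X\|_F^2$ for a fixed $\gamma>0$. For fixed $r$ and $\epsilon$ we then obtain in polynomial time a matrix $\hat X$ of rank at most $r$ with

$$
f(\hat X)\le(1+\epsilon)\big(f(X)+\gamma\|X\|_F^2\big)+\eta\|\mathbf b\|^2
$$

for every $X$ of rank at most $r$.

Next let $\mathcal A$ have independent $\mathcal N(0,1/p)$ entries, with $p=Lr(m+n)$ for fixed $r$ and a large constant $L$. The unit matrices of rank at most $j$ have Gaussian width at most $\sqrt j(\sqrt m+\sqrt n)$. By Gordon's inequality [13], with high probability they all satisfy $\big|\|\mathcal AX\|-1\big|=O(\sqrt{j/(Lr)})$.

Taking $j=2r$ gives (4) with $\alpha,\beta=1\pm O(L^{-1/2})$. Taking $j=k=\lceil Lr\rceil$ in Lemma 2.1(a) gives $r\nu=O(1/L)$. Theorem 2.4 then yields the ratio $1+O(L^{-3/2})$ for all $\mathbf b$ simultaneously.

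### 4.3 Non-Rigid Structure from Motion

The experiments in [20] use known orthographic cameras $R_i$ and the derivative prior of [9]. If $S_i$ is the shape in frame $i$, the unknown $X$ has the vectorized $S_i$ as its rows, and

$$
\|\mathcal AX\|^2=\sum_i\|R_iS_i\|_F^2+\sum_i\|S_{i+1}-S_i\|_F^2\le5\|X\|_F^2 .
$$

Suppose that consecutive unit viewing directions have scalar product at most $c<1$ in absolute value. For neighbouring frames $i,j$ we then have $R_i^TR_i+R_j^TR_j\succeq(1-c)I$, and hence

$$
(1-c)\|S_i\|_F^2\le\|R_iS_i\|_F^2+2\|R_jS_j\|_F^2+2\|S_i-S_j\|_F^2 .
$$

We sum this over $i$, with $j=i+1$ for all frames but the last and $j=i-1$ for the last. The result is $(1-c)\|X\|_F^2\le5\|\mathcal AX\|^2$, so we may take $\kappa=25/(1-c)$. For fixed $c$ and a fixed number of deformation modes, this objective therefore has a polynomial time approximation scheme, for any image data and any number of frames and points.

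## 5 Conclusions

For fixed rank, a singular value gap is not needed to solve (1) almost optimally in polynomial time. Operators with bounded norm and a fixed lower isometry constant admit an approximation scheme. Under a RIP of fixed order $q\ge 2r$ with constant $\delta\le1/3$, and assuming ETH, the unavoidable loss is of order $\delta^2r/q$.

These are complexity results. The constant (12) is far too large for the search to be used as it stands, and we have not tested it numerically. The constant factor between the two sides of (7) remains open.
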